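\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mO}{\mathcal{O}^{p\times r}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\bm{\beta}^{(t)*}}
\newcommand{\bh}{\widehat{\bm{\beta}}^{(t)}}
\newcommand{\ft}{f^{(t)}}
\newcommand{\bt}{\bm{b}_t}
\newcommand{\gt}{\bm{g}_t}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
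\newcommand{\bQ}{\bm{Q}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\oA}{\overline{\bm{A}}}
\newcommand{\oP}{\overline{\bm{P}}}
\newcommand{\hA}{\widehat{\bm{A}}}
\newcommand{\hP}{\widehat{\bm{P}}}
\newcommand{\hth}{\widehat{\bm{\theta}}^{(t)}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}^{(t)}}
\newcommand{\zb}{\bar{\zeta}}
\newcommand{\zmax}{\zeta_{\max}}
\newcommand{\zmin}{\zeta_{\min}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\col}{Col}

\title{Penalized ERM with Similar Linear Representations:\\
A Short Proof of Adaptivity and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression tasks can be learned faster together when their coefficients lie
near a common low-dimensional subspace. Tian, Gu, and Feng proved that a
penalized empirical risk minimization (ERM) method obtains this gain without
knowing how similar the tasks are, tolerates arbitrary outlier tasks, and
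always retains the single-task rate. We give a short, self-contained proof of
their theorem at full strength, including unequal and diverging signal
strengths. The proof applies one elementary inequality twice, first summed over
the tasks and then to a single task. It needs no perturbation analysis of
constrained least squares, no partition of the clean tasks, no $\sin\Theta$
theorem, and no exact-penalty argument. It also gives a stronger result. For
intrinsic dimension $r$, the admissible proportion of outlier tasks grows from
order $r^{-3/2}$ to order $r^{-1}$, and a smaller penalty reduces the
contamination term of the bound by a factor of $\sqrt r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Representation Multi-task Learning}
In representation multi-task learning (MTL), several small data sets are
combined to find features that serve all of them. For linear regression this
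means estimating an $r$-dimensional subspace of $\R^p$ from $T$ tasks, after
which each task has only $r$ coefficients left to fit. Two things can go wrong.
The subspaces of different tasks may agree only approximately, and some tasks
may be unrelated to the rest or corrupted.

\citet{tgf} handle both problems with a two-step estimator, the penalized ERM.
Every task receives its own subspace, which is shrunk toward an estimated
center, and each fitted coefficient is then corrected with the data of its own
task. Their main upper bound (Theorem 2 of their paper) shows that the estimator
is \emph{adaptive} to the distance $h$ between the true subspaces and
\emph{robust} to a proportion $\epsilon$ of outlier tasks. The purpose of this
paper is to prove that bound by a much shorter argument.

\subsection{Related Works}\label{subsec:related}

\subsubsection{Multi-task Learning}
\textbf{Representation MTL:} Rates for an exactly shared subspace under a task
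diversity condition were obtained by \citet{du} and \citet{tripuraneni}; see
\citet{cai} for recent sharp rates of subspace estimation. \citet{chenfeng}
carry out the penalized ERM by optimization on the Stiefel manifold.
\citet{huang} work in the model considered here, but analyze a spectral
estimator.

\textbf{Robust MTL:} Shrinkage toward a common prototype by an unsquared norm is
the basis of the framework of \citet{duan}. \citet{liu} apply this idea to
principal component analysis, and \citet{tla} study its limitations under
contamination. As far as we know, the original proof is the only existing proof
of the theorem treated here.

\subsubsection{The Original Proof and the Ideas We Borrow}
The original proof begins with perturbation bounds for the least squares fit as
a function of the subspace. It then divides the clean tasks into two groups, by
how far their fitted subspaces are from the fitted center, and distinguishes two
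cases by the sizes of the groups. One of the cases requires Wedin's theorem and
a lemma that diversity survives the deletion of tasks. Finally, it shows that
the penalty makes fitted subspaces coincide exactly with the center, and invokes
two lemmas of \citet{duan} for the correction step. We use none of these steps.

We do keep the plan of \citet{tgf}, which is to control the center first and the
individual tasks afterwards. We also keep their comparison with the true center,
in which the outlier tasks are handled by the triangle inequality, as they are
in \citet{duan}. Bounding the noise through a matrix of rank at most $2r$ is
standard and appears in \citet{du} and \citet{tgf}. Our Lemma~\ref{lem:step2} is
a directly proved variant of the safe-net property of \citet{duan}. The
inequality \eqref{eq:product} that replaces the partition of the tasks is in the
spirit of the spikiness argument of \citet{agarwal}, where a bound on the
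largest column is paired with a penalty on the sum of column norms.

\subsection{Our Contributions}
\begin{enumerate}[(i)]
\item We prove Theorem 2 of \citet{tgf} for the same estimator and under the
same assumptions (Corollary~\ref{cor:tgf}). Apart from textbook concentration,
the tools are the triangle, Cauchy--Schwarz, and Weyl inequalities.
\item The same proof improves the dependence on $r$ in the condition on
$\epsilon$ and in the contamination term (Theorem~\ref{thm:main} and
Table~\ref{tab}). The order $1/r$ is the natural limit: \citet[Section
2.4]{tgf} point out that for $\epsilon r>1$ the worst-case rate is the
single-task one.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Analysis} & \textbf{Penalty $\lambda$} & \textbf{Admissible $\epsilon$}
& \textbf{Contamination term}\\
\midrule
\citet{tgf} & $\sqrt{rp}$ & $r^{-3/2}$ & $r^{3/2}\epsilon\sqrt{p/n}$\\
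Theorem~\ref{thm:main} & $\sqrt{p}$ & $r^{-1}$ & $r\epsilon\sqrt{p/n}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for the penalized ERM with $n$ observations per task and
signal strengths of constant order. Constants and $\log T$ are suppressed.}
\label{tab}
\end{table}

\subsection{Notations and Organization}
We write $\nm{\cdot}$ for the Euclidean and spectral norms,
$\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\sigma_r(\cdot)$ for the $r$-th
largest singular value, and $\col(\cdot)$ for the column space. The set of
$p\times r$ matrices with orthonormal columns is $\mO$, and $[T]=\{1,\dots,T\}$.
The symbols $\wedge$ and $\vee$ denote minimum and maximum. The letters $c,C$
stand for positive constants whose values may vary, and $a\lesssim b$ means
$a\le Cb$.

Section~\ref{sec:mtl} states the model and the results and explains the idea of
the proof. Section~\ref{sec:disc} lists what remains open. The complete proof is
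in the appendix: Appendix~\ref{app:general} records two standard facts, and
Appendix~\ref{app:main} contains the new argument.

\section{Multi-task Learning with Similar Representations}\label{sec:mtl}

\subsection{Problem Set-up}
Task $t\in[T]$ supplies $n$ observations
$(\bm{x}^{(t)}_i,y^{(t)}_i)\in\R^p\times\R$. The tasks in an unknown set
$S\subseteq[T]$ are clean. They are independent of each other, and each consists
of i.i.d.\ draws from
\begin{equation}\label{eq:model}
y^{(t)}_i=(\bm{x}^{(t)}_i)^\top\bs+\xi^{(t)}_i ,
\end{equation}
where the noise is independent of the covariates and satisfies
$\mathbb{E}\exp(s\xi^{(t)}_i)\le\exp(\sigma^2s^2/2)$ for all $s\in\R$ and a
constant $\sigma$. The data of the other tasks are arbitrary and may depend on
the clean data. Their proportion is $\epsilon=|S^c|/T$.

For $t\in S$ we have $\bs=\bA^{(t)*}\bm{\theta}^{(t)*}$ with $\bA^{(t)*}\in\mO$.
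The representations are similar in the sense that some non-random $\oA\in\mO$
satisfies
\begin{equation}\label{eq:sim}
\max_{t\in S}\nm{\bA^{(t)*}(\bA^{(t)*})^\top-\oP}\le h,
\qquad \oP=\oA\,\oA^\top .
\end{equation}
The signal strength of task $t\in S$ is $\zeta_t=\nm{\bs}$. Let $\zmax$,
$\zmin$, and $\zb$ be the maximum, the minimum, and the root mean square of
$\{\zeta_t\}_{t\in S}$, and put
\[
\rho=\sqrt{\frac{p+\log T}{n}},\qquad \rho_r=\sqrt{\frac{r+\log T}{n}} .
\]
As in \citet{tgf}, we assume $\zmin\gtrsim\rho$ and the three conditions
below.\footnote{The proof uses the definition of $\zeta_t$ only through
$\nm{\bs}\le\zeta_t$. It therefore also covers their alternative convention
$\zeta_t=\nm{\bs}\vee\rho$, under which $\zmin\ge\rho$ is automatic.}

\begin{assumption}\label{asmp:x}
For $t\in S$ and $\bu\in\R^p$, we have
$\mathbb{E}\exp(\bu^\top\bm{x}^{(t)}_i)\le\exp(C\nm{\bu}^2)$. The eigenvalues of
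$\bm{\Sigma}^{(t)}=\mathbb{E}[\bm{x}^{(t)}_i(\bm{x}^{(t)}_i)^\top]$ lie in a
fixed interval $[c_\Sigma,C_\Sigma]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{asmp:div}
The $p\times|S|$ matrix $\bB^*_S$ with columns $\{\bs\}_{t\in S}$ satisfies
$\sigma_r(\bB^*_S)\ge c\,\zb\sqrt{|S|/r}$.
\end{assumption}

\begin{assumption}\label{asmp:n}
$n\ge C_0(p+\log T)$, where $C_0$ is the large constant in
Theorem~\ref{thm:main}.
\end{assumption}

By the \emph{model constants} we mean $\sigma$, the constant in
$\zmin\gtrsim\rho$, and the constants in Assumptions~\ref{asmp:x}
and~\ref{asmp:div}.

\subsection{Algorithm and Upper Bounds}
The estimator is recalled in Algorithm~\ref{algo}, where
$\ft(\bm{\beta})=\frac1{2n}\sum_{i=1}^n[y^{(t)}_i-(\bm{x}^{(t)}_i)^\top\bm{\beta}]^2$.
Our results apply to every global minimizer in Step 1.

\begin{algorithm}[ht]
\caption{Penalized ERM \citep{tgf}}\label{algo}
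\KwIn{Data of the $T$ tasks, dimension $r$, penalties $\lambda$ and $\gamma$}
\KwOut{$\{\bh\}_{t=1}^T$}
\underline{Step 1:} Let $\{\hA^{(t)},\hth\}_{t=1}^T$ and $\hA$ minimize
\[
\sum_{t=1}^T\Big[\ft(\bA^{(t)}\bm{\theta}^{(t)})
+\frac{\lambda}{\sqrt n}\nm{\bA^{(t)}(\bA^{(t)})^\top-\bA\bA^\top}\Big]
\]
over $\bA^{(t)}\in\mO$, $\bm{\theta}^{(t)}\in\R^r$, and the center $\bA\in\mO$\\
\underline{Step 2:} For each $t$, let
$\bh=\argmin_{\bm{\beta}\in\R^p}\big\{\ft(\bm{\beta})
+\frac{\gamma}{\sqrt n}\nm{\bm{\beta}-\hA^{(t)}\hth}\big\}$
\end{algorithm}

\begin{theorem}[Upper bound for Algorithm~\ref{algo}]\label{thm:main}
For every $K\ge1$ there are $c_0\in(0,1/2]$ and $C_0\ge1$, depending only on $K$
and the model constants, with the following property. Let
Assumptions~\ref{asmp:x}--\ref{asmp:n} hold, and let
\begin{equation}\label{eq:cond}
\epsilon\le\frac{c_0}{r}\,\frac{\zb^2}{\zmax^2},\qquad
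\lambda\ge C_0\frac{\zmax^2}{\zmin}\sqrt{p+\log T},\qquad
\gamma=C_1\sqrt{p+\log T}
\end{equation}
with a constant $C_1\ge C_0$. Then with probability at least
$1-e^{-K(r+\log T)}$, whatever the data in $S^c$ are, every $t\in S$ satisfies
\begin{equation}\label{eq:main}
\nm{\bh-\bs}\lesssim
\bigg\{\frac{\zeta_t}{\zb}\,r\sqrt{\frac{p+T}{nT}}+\rho_r+\zeta_t\sqrt r\,h
+\frac{\zeta_t}{\zb^2}\frac{\lambda}{\sqrt n}\,r\epsilon\bigg\}\wedge\rho .
\end{equation}
If the tasks in $S^c$ also obey \eqref{eq:model} and Assumption~\ref{asmp:x},
with unrestricted coefficients, then $\max_{t\in S^c}\nm{\bh-\bs}\lesssim\rho$
with probability at least $1-e^{-K(p+\log T)}$. The implied constants depend
only on $K$, $C_1$, and the model constants.
\end{theorem}

The smallest $\lambda$ allowed by \eqref{eq:cond} gives the second row of
Table~\ref{tab}. A value larger by a factor of $\sqrt r$ gives the original
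theorem.

\begin{corollary}[Theorem 2 of \citealp{tgf}]\label{cor:tgf}
Let Assumptions~\ref{asmp:x}--\ref{asmp:n} hold and
$\epsilon\le c_0r^{-3/2}\zb^2/\zmax^2$. Take
$\lambda=C(\zmax^2/\zmin)\sqrt{r(p+\log T)}$ and $\gamma=C'\sqrt{p+\log T}$ with
constants $C,C'\ge C_0$. With probability at least $1-e^{-K(r+\log T)}$,
whatever the data in $S^c$ are, every $t\in S$ satisfies
\[
\nm{\bh-\bs}\lesssim
\bigg\{\frac{\zeta_t}{\zb}\,r\sqrt{\frac{p}{nT}}
+\Big(\frac{\zeta_t\sqrt r}{\zb}\vee1\Big)\rho_r+\zeta_t\sqrt r\,h
+\frac{\zeta_t\zmax^2}{\zb^2\zmin}\,r^{3/2}\rho\,\epsilon\bigg\}\wedge\rho .
\]
The conclusion of Theorem~\ref{thm:main} about $S^c$ holds as well.
\end{corollary}

To obtain the corollary, note that its hypotheses imply \eqref{eq:cond},
substitute $\lambda$ into \eqref{eq:main}, and use
$r\sqrt{(p+T)/(nT)}\le r\sqrt{p/(nT)}+\sqrt r\rho_r$.

\subsection{Discussions on the Proof}
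Let $e_t$ be the error of task $t$ after Step 1, let $d_t$ be the distance from
its fitted subspace to the fitted center, and let $d$ be the distance between
the fitted and true centers. Comparing objective values controls $\sum_te_t^2$
and $\sum_td_t$. To bound $d$, take the unit vector orthogonal to the fitted
center that is closest to the true center, and let $a_t$ be the size of the
component of $\oP\bs$ along it. Diversity makes $\sum_ta_t^2$ large when $d$ is
large, while $a_t\lesssim e_t+\zeta_td_t$ when $h=0$.

The obstacle is that squaring this estimate produces $\sum_td_t^2$, whereas the
objective controls $\sum_td_t$. The original proof separates the tasks at the
threshold $d_t\asymp d/\sqrt r$, which leads to both its case analysis and its
extra factor $\sqrt r$. We observe instead that $a_t\le\zeta_td$ always holds.
Using each estimate for one factor of $a_t^2$ gives
\[
a_t^2\lesssim e_t^2+\zeta_t^2\,d\,d_t .
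\]
This is linear in $d_t$, so it can simply be summed over all clean tasks. The
result is a quadratic inequality for $d$.

\section{Discussions}\label{sec:disc}
The adaptivity and robustness of the penalized ERM follow from comparing the
minimizers with a few explicit competitors. The loss enters only through the
quadratic bound \eqref{eq:Q} and the size of the scores.

Our argument concerns global minimizers. It does not address the results of
\citet{tgf} on local minimizers, their spectral method, or their lower bounds.
Two gaps to those lower bounds remain. The first and third terms in
\eqref{eq:main} are larger by a factor of $\sqrt r$, and we do not know whether
the penalized ERM itself is responsible. The contamination term contains a
factor $\sqrt p$. In the Gaussian mean model, \citet{tla} show that such a
factor is unavoidable for a wide class of estimators that shrink toward a
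center.

\appendix

\section{General Lemmas}\label{app:general}
Define the sample covariance and the score of task $t$ by
\[
\hS=\frac1n\sum_{i=1}^n\bm{x}^{(t)}_i(\bm{x}^{(t)}_i)^\top,\qquad
\gt=\frac1n\sum_{i=1}^n\xi^{(t)}_i\bm{x}^{(t)}_i ,
\]
and let $\bG_J$ be the matrix with columns $\{\gt\}_{t\in J}$. Put
$\mu=c_\Sigma/4$ and $L=C_\Sigma$. Both lemmas of this section are standard.

\subsection{Lemmas}

\begin{lemma}\label{lem:angle}
If $\bP\ne\bQ$ are orthogonal projections of rank $r$, there is a unit vector
$\bv$ with $\bQ\bv=\bm0$ and $\nm{\bP\bv}=\nm{\bP-\bQ}$. In particular,
$\nm{\bP-\bQ}\le1$.
\end{lemma}

\begin{lemma}\label{lem:event}
Let Assumptions~\ref{asmp:x} and~\ref{asmp:n} hold with $C_0$ large enough.
There is $M$, depending only on $K$ and the model constants, such that with
probability at least $1-e^{-K(r+\log T)}$, for all $t\in S$,
\begin{gather}
2\mu\bI\preceq\hS\preceq2L\bI,\qquad \nm{\gt}\le M\rho,\label{eq:E1}\\
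\nm{\oP\gt}\le M\rho_r,\qquad \nm{\bG_S}\le M\sqrt{(p+T)/n}.\label{eq:E2}
\end{gather}
If all tasks obey \eqref{eq:model} and Assumption~\ref{asmp:x}, then
\eqref{eq:E1} holds for all $t\in[T]$ with probability at least
$1-e^{-K(p+\log T)}$.
\end{lemma}

\subsection{Proofs of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:angle}}
Write $\bP=\bA\bA^\top$ and $\bQ=\bB\bB^\top$ with $\bA,\bB\in\mO$. The matrices
$\bP(\bI-\bQ)$ and $(\bI-\bP)\bQ$ both have norm
$s=\{1-\sigma_r^2(\bA^\top\bB)\}^{1/2}$. Their column spaces are orthogonal and
their difference is $\bP-\bQ$, so
$\nm{(\bP-\bQ)\bu}^2\le s^2\nm{(\bI-\bQ)\bu}^2+s^2\nm{\bQ\bu}^2=s^2\nm{\bu}^2$.
Hence $0<\nm{\bP-\bQ}\le s$. A leading right singular vector $\bv$ of
$\bP(\bI-\bQ)$ satisfies $\bQ\bv=\bm0$ and $\nm{(\bP-\bQ)\bv}=\nm{\bP\bv}=s$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:event}}
Under Assumption~\ref{asmp:x}, Theorem 6.5 of \citet{wainwright} states that for
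every $\delta>0$,
\[
\mathbb{P}\Big(\nm{\hS-\bm{\Sigma}^{(t)}}\ge C\big(\sqrt{p/n}+p/n+\delta\big)\Big)
\le Ce^{-cn(\delta\wedge\delta^2)} .
\]
Take $\delta$ to be a small constant and $C_0$ large. Then
$\nm{\hS-\bm{\Sigma}^{(t)}}\le c_\Sigma/2$, which gives the first part of
\eqref{eq:E1}, except with probability $e^{-K(p+\log T)}/(4T)$ per task.

Fix $J\subseteq S$ and a non-random orthogonal projection $\bQ$ of rank $k\ge1$.
Condition on covariates of the tasks in $J$ that satisfy $\hS\preceq2L\bI$. For
unit vectors $\bu\in\col(\bQ)$ and $\bm z\in\R^J$, the variable
$\bu^\top\bG_J\bm z$ is a linear combination of independent noises. It is
sub-Gaussian with variance proxy
$\sigma^2n^{-1}\sum_{t\in J}z_t^2\,\bu^\top\hS\bu\le2L\sigma^2/n$. The two unit
spheres have $1/4$-nets of sizes at most $9^k$ and $9^{|J|}$, and
$\nm{\bQ\bG_J}$ is at most twice the maximum of $\bu^\top\bG_J\bm z$ over these
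nets \citep[Sections 4.2 and 4.4]{vershynin}. A union bound gives
\[
\nm{\bQ\bG_J}^2\le\frac{16L\sigma^2}{n}\big\{3k+3|J|+(K+3)(k+\log T)\big\}
\]
except with probability $e^{-(K+3)(k+\log T)}\le e^{-K(k+\log T)}/(4T)$. Apply
this with $(\bQ,J)$ equal to $(\bI,\{t\})$, $(\oP,\{t\})$, and $(\bI,S)$, and
add the at most $3T+1$ failure probabilities. For the last claim, note that the
argument for \eqref{eq:E1} involves one task at a time and uses only $k=p$.
\qed

\section{Proofs for Linear Regression Models}\label{app:main}
We work under the hypotheses of Theorem~\ref{thm:main} and on the event
\eqref{eq:E1}--\eqref{eq:E2}, so everything below is deterministic. The implied
constants do not depend on $c_0$ or $C_0$. Write
\[
\bt=\hA^{(t)}\hth,\qquad \hP_t=\hA^{(t)}(\hA^{(t)})^\top,\qquad
\hP=\hA\hA^\top,\qquad \tau=\lambda/\sqrt n,
\]
\[
e_t=\nm{\bt-\bs},\qquad d_t=\nm{\hP_t-\hP},\qquad d=\nm{\hP-\oP},\qquad
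F_t=\ft(\bt)+\tau d_t .
\]
Thus $F_t$ is the contribution of task $t$ to the minimum in Step 1. The loss
$\ft$ is quadratic, with Hessian $\hS$ and gradient $-\gt$ at $\bs$. Expanding
it around $\bs$ and using \eqref{eq:E1}, we get
\begin{equation}\label{eq:Q}
\mu\nm{\bm b-\bs}^2\le\ft(\bm b)-\ft(\bw)+L\nm{\bw-\bs}^2+\ip{\gt}{\bm b-\bw}
\quad\text{for all }\bm b,\bw\in\R^p .
\end{equation}

\subsection{Lemmas}

\begin{lemma}[One-task inequality]\label{lem:one}
For every $t\in S$:
\begin{enumerate}[(i)]
\item $\nm{(\bI-\hP)\bt}\lesssim\zeta_td_t$.
\item If $\bPi$ is an orthogonal projection with $\col(\hP)\subseteq\col(\bPi)$,
and $\bw\in\col(\bPi)$, then
\[
\frac\mu2e_t^2+\frac\tau2d_t\le F_t-\ft(\bw)
+C\big(\nm{\bw-\bs}^2+\nm{\bPi\gt}^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Step 2]\label{lem:step2}
Every task that obeys \eqref{eq:model} and \eqref{eq:E1} satisfies
$\nm{\bh-\bs}\lesssim e_t\wedge(\gamma/\sqrt n)$.
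\end{lemma}

\begin{proposition}[Error of the center]\label{prop:center}
Let $\eta=\frac{r}{\zb}\sqrt{\frac{p+T}{nT}}+\sqrt r\,h$. Then
\[
d\lesssim\eta+\frac{\zmax^2}{\tau}\eta^2+\frac{r\tau\epsilon}{\zb^2}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $t\in S$ and let $\bw=\hP\bs$. Replacing the variables of task $t$ in Step 1
by $(\hA,\hA^\top\bs)$ cannot lower the objective, so $F_t\le\ft(\bw)$. By
\eqref{eq:sim}, \eqref{eq:E1}, \eqref{eq:E2}, and $\rho\lesssim\zeta_t$,
\[
\nm{\bw-\bs}\le\zeta_t(d+h),\qquad
\nm{\hP\gt}\le\nm{\oP\gt}+d\nm{\gt}\lesssim\rho_r+\zeta_td .
\]
Lemma~\ref{lem:one}(ii) with $\bPi=\hP$ therefore gives
$e_t\lesssim\zeta_t(d+h)+\rho_r$.

Let $\eta_t=\zeta_t\eta+\rho_r+\zeta_tr\tau\epsilon/\zb^2$ be the expression in
braces in \eqref{eq:main}. We have $h\le\eta$, and \eqref{eq:cond} gives
$\zmax^2/\tau\le\zmin/\rho\le\zeta_t/\rho$. So Proposition~\ref{prop:center}
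yields $e_t\lesssim\eta_t+\eta_t^2/\rho$. Since $\gamma/\sqrt n=C_1\rho$,
Lemma~\ref{lem:step2} shows that
\[
\nm{\bh-\bs}\lesssim(\eta_t+\eta_t^2/\rho)\wedge\rho\le2(\eta_t\wedge\rho),
\]
which is \eqref{eq:main}. The claim about $S^c$ follows from
Lemma~\ref{lem:step2}, whose proof uses only \eqref{eq:E1} for the task in
question, and the last part of Lemma~\ref{lem:event}. \qed

\subsection{Proofs of Lemmas and Propositions}

\subsubsection{Proof of Lemma~\ref{lem:one}}
(i) Replacing $\hth$ by $\bm0$ leaves the penalty unchanged, so
$\ft(\bt)\le\ft(\bm0)$. Then \eqref{eq:Q} with $\bm b=\bt$ and $\bw=\bm0$ gives
$\mu e_t^2\le L\zeta_t^2+\nm{\gt}(e_t+\zeta_t)$. Since
$\nm{\gt}\lesssim\rho\lesssim\zeta_t$, we get $e_t\lesssim\zeta_t$, and hence
$\nm{\bt}\lesssim\zeta_t$. Now use $(\bI-\hP)\bt=(\hP_t-\hP)\bt$.

(ii) We have $\bt-\bw=\bPi(\bt-\bw)+(\bI-\bPi)\bt$ and
$\nm{(\bI-\bPi)\bt}\le\nm{(\bI-\hP)\bt}$. By part (i),
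\[
\ip{\gt}{\bt-\bw}\le\nm{\bPi\gt}\big(e_t+\nm{\bw-\bs}\big)+C\rho\zeta_td_t .
\]
The first term on the right is at most
$\frac\mu2e_t^2+C(\nm{\bw-\bs}^2+\nm{\bPi\gt}^2)$. The second is at most
$\frac\tau2d_t$ for large $C_0$, because $\tau\ge C_0\rho\zmax$ by
\eqref{eq:cond}. Insert these bounds into \eqref{eq:Q} with $\bm b=\bt$, and
write $\ft(\bt)=F_t-\tau d_t$. \qed

\subsubsection{Proof of Lemma~\ref{lem:step2}}
Put $\nu=\gamma/\sqrt n$. Taking $C_0\ge M$ ensures $\nu\ge\nm{\gt}$. We apply
\eqref{eq:Q} twice with $\bm b=\bh$.

For $\bw=\bt$, optimality in Step 2 gives
$\ft(\bh)-\ft(\bw)\le-\nu\nm{\bh-\bw}$. This cancels the inner product, so
$\mu\nm{\bh-\bs}^2\le Le_t^2$.

For $\bw=\bs$, optimality and the triangle inequality give
$\ft(\bh)-\ft(\bw)\le\nu\nm{\bh-\bw}$, so $\mu\nm{\bh-\bs}\le2\nu$. \qed

\subsubsection{Proof of Proposition~\ref{prop:center}}
We may assume $d>0$. Put $\kappa=\zb^2/r$. We have $|S|\ge T/2$ by
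\eqref{eq:cond} and $\nm{\oP\bs-\bs}\le h\zeta_t$ by \eqref{eq:sim}. The
definition of $\eta$ gives
\begin{equation}\label{eq:eta}
\frac{r(p+T)}{n}+\sum_{t\in S}h^2\zeta_t^2\le T\kappa\eta^2 .
\end{equation}

\noindent\textbf{(i) Optimality.}
Consider the competitor in Step 1 that has center $\oA$, uses
$(\oA,\oA^\top\bs)$ for each $t\in S$, and keeps $(\hA^{(t)},\hth)$ for each
$t\in S^c$. Its clean tasks pay no penalty. Each outlier task keeps its loss,
and its penalty grows by at most $\tau d$. Therefore
\[
\sum_{t\in S}\big[F_t-\ft(\oP\bs)\big]\le T\epsilon\tau d .
\]
Let $\bPi$ be the orthogonal projection onto $\col(\hP)+\col(\oP)$. Its rank is
at most $2r$, so
$\sum_{t\in S}\nm{\bPi\gt}^2=\|\bPi\bG_S\|_{\mathrm F}^2\le2r\nm{\bG_S}^2
\lesssim r(p+T)/n$. Summing Lemma~\ref{lem:one}(ii) with $\bw=\oP\bs$ over $S$
and using \eqref{eq:eta}, we obtain
\begin{equation}\label{eq:up}
\sum_{t\in S}\big(e_t^2+\tau d_t\big)\lesssim T\big(\kappa\eta^2+\epsilon\tau d\big).
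\end{equation}

\noindent\textbf{(ii) Diversity.}
By Lemma~\ref{lem:angle}, there is a unit vector $\bv$ with $\hP\bv=\bm0$ and
$\nm{\oP\bv}=d\le1$. For $t\in S$, let $a_t=|\ip{\bv}{\oP\bs}|$. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:one}(i) give the two bounds
\[
a_t\le\zeta_td,\qquad
a_t\le\nm{\oP\bs-\bt}+\nm{(\bI-\hP)\bt}\le e_t+h\zeta_t+C\zeta_td_t .
\]
Multiply the second by $a_t$ and use the first in its last term. This gives
$a_t^2\le a_t(e_t+h\zeta_t)+C\zeta_t^2dd_t$, and hence
\begin{equation}\label{eq:product}
a_t^2\le(e_t+h\zeta_t)^2+2C\zmax^2\,d\,d_t .
\end{equation}
In the other direction, $\oA^\top\bv\in\R^r$ has norm $d$, and the $r\times|S|$
matrix $\oA^\top\bB_S^*$ has the same $r$-th singular value as $\oP\bB^*_S$. By
Weyl's inequality and $d\le1$,
\[
\Big(\sum_{t\in S}a_t^2\Big)^{1/2}=\nm{(\oA^\top\bB_S^*)^\top\oA^\top\bv}
\ge d\,\sigma_r(\oP\bB^*_S)
\ge d\,\sigma_r(\bB^*_S)-\Big(\sum_{t\in S}h^2\zeta_t^2\Big)^{1/2}.
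\]
Assumption~\ref{asmp:div} gives $\sigma_r^2(\bB^*_S)\gtrsim T\kappa$. Together
with \eqref{eq:eta} and \eqref{eq:product}, this yields
\begin{equation}\label{eq:low}
T\kappa d^2\lesssim T\kappa\eta^2
+\Big(1+\frac{\zmax^2d}{\tau}\Big)\sum_{t\in S}\big(e_t^2+\tau d_t\big).
\end{equation}

\noindent\textbf{(iii) Conclusion.}
Substitute \eqref{eq:up} into \eqref{eq:low} and divide by $T\kappa$:
\[
d^2\le C\bigg\{\eta^2
+\Big(\frac{\zmax^2\eta^2}{\tau}+\frac{\epsilon\tau}{\kappa}\Big)d
+\frac{\epsilon\zmax^2}{\kappa}\,d^2\bigg\}.
\]
By \eqref{eq:cond}, $\epsilon\zmax^2/\kappa\le c_0$. For $c_0\le1/(2C)$, the
last term is therefore absorbed by the left-hand side. Since $d^2\le x^2+yd$
with $x,y\ge0$ implies $d\le x+y$, the proposition follows. \qed

\end{document}
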